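# Matched Sparsity: Sparse Hopfield Retrieval Is an Optimal Forecaster of Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one retrieval step of the generalized sparse Hopfield model is an optimal forecaster when its sparsity $\alpha$ matches the Hölder smoothness $s\le1$ of the dynamics through $\alpha=1+1/s$. For a fixed memory, the retrieved label is within a factor $4.67$ of the minimax risk at every query, in every dimension, and at one fixed temperature. The $s$-th power of the Hopfield energy equals that risk up to constants. Conversely, every separable regularizer with this property behaves like the matched Tsallis entropy, and we find the exact polynomial loss of every other $\alpha>1$. For time series, the same layer learns every bounded region of state space at the minimax rate of that region, however rarely it is visited and whatever else is stored. This holds over an infinite horizon, without stationarity, mixing or logarithmic factors. Dense retrieval, under any temperature schedule, can make infinitely many errors of constant size. Finally, we show that $\alpha$ can be learned, and that a polynomial readout extends the matching rule to $s>1$.

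## 1 Introduction

In this work, we ask how well an associative memory can predict, and how sparse it should be to do so.

Wu et al. (2024) introduce the generalized sparse Hopfield model for time series prediction. Their design rests on three expectations. An external memory should help with rare events. It should be usable without retraining. And a learnable sparsity $\alpha$ should adapt retrieval to noisy data. Their theory, like that of Ramsauer et al. (2021) and Hu et al. (2023), concerns a different task: recovering one of many well-separated patterns. In forecasting, the query is new, the stored patterns crowd together, and their labels are noisy. Returning one stored pattern exactly is then a poor forecast.

We analyze the forecasting task itself. The starting observation is simple. If $\alpha$-EntMax spreads its weight over about $k$ patterns within distance $h$ of the query, normalization forces $k\,h^{2/(\alpha-1)}\approx1$. Bias and variance balance when $k\,h^{2s}\approx1$. At $\alpha=1+1/s$ the two equations coincide, so the layer chooses the right neighborhood for each query by itself.

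Time series add a difficulty. The query depends on the noise in the stored labels, and the series may move to exactly those places where the memory is wrong. Our main theorem shows that this happens too rarely to affect the rate, in any region.

**Contributions.**

- **Optimality.** For every memory set and query, matched retrieval is minimax up to a universal constant, and the energy determines the minimax risk (Theorem 3.1).
- **Necessity.** We characterize the separable regularizers with this property (Theorem 3.2). Every other $\alpha$ loses a power of the memory size, even at its best temperature, and we find the exponent (Theorem 3.3).
- **Rare events.** For every region $U$, the $m$-th largest error ever made in $U$ is of the order of the minimax error on $U$ with $m$ samples (Theorem 4.1, the main result). No forecaster does better (Theorem 4.2), and dense retrieval admits no such bound (Theorem 4.3).
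- **Extensions.** Learning $\alpha$ gives the optimal cumulative error for unknown smoothness (Corollary 4.2). The range $1<\alpha<2$ corresponds to $s>1$ (Theorem 4.4).

**Notations.** The stored patterns are $\xi_1,\dots,\xi_M\in\mathbb R^d$, the query is $x$, and $d_\mu:=\|x-\xi_\mu\|$. The probability simplex is $\Delta^M$. We write $[a]_+=\max(a,0)$ and $\|v\|_A^2=v^{\mathsf T}Av$, and $\Phi$ is the standard normal distribution function. For $0<s\le1$, the class $\mathcal C(s,L)$ consists of all $f:\mathbb R^d\to\mathbb R$ with $|f(x)-f(x')|\le L\|x-x'\|^s$. We assume $s\le1$ except where stated. Labels are scalar; vector labels can be treated coordinatewise.

## 2 Background: Sparse Hopfield Models and Pseudo-Label Retrieval

**Generalized Sparse Hopfield Model.** For $\alpha>1$, let $\Psi_\alpha(p)=(1-\sum_\mu p_\mu^\alpha)/(\alpha(\alpha-1))$ be the Tsallis entropy. The maximizer of $\langle p,z\rangle+\Psi_\alpha(p)$ over $\Delta^M$ is $\alpha\text{-EntMax}(z)$, and the maximum is $\Psi^\star_\alpha(z)$. Sparsemax is the case $\alpha=2$, and softmax is the limit $\alpha\to1$.

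At inverse temperature $\beta>0$, the retrieval weights are
$$p(x)=\alpha\text{-EntMax}(\beta z),\qquad z_\mu=\langle\xi_\mu,x\rangle-\tfrac12\|\xi_\mu\|^2 .$$
For patterns of equal norm, the second term has no effect. In general, $z_\mu$ is the plain inner product of $(x,1)$ and $(\xi_\mu,-\frac12\|\xi_\mu\|^2)$.

Put $\lambda:=(\alpha-1)\beta/2$. We fix the additive constant of the energy by
$$\mathcal H(x):=\tfrac12\|x\|^2-\tfrac1\beta\Psi_\alpha^\star(\beta z)+\tfrac1{2\lambda\alpha}=\frac12\min_{p\in\Delta^M}\sum_\mu\Big(p_\mu d_\mu^2+\frac{p_\mu^\alpha}{\lambda\alpha}\Big).\tag{2.1}$$
The optimality conditions give a unique *retrieval radius* $h>0$ with
$$p_\mu=\big[\lambda(h^2-d_\mu^2)\big]_+^{1/(\alpha-1)},\qquad\sum_\mu p_\mu=1.\tag{2.2}$$
This is the closed form of Peters et al. (2019), written as a kernel as in Santos et al. (2026).

**Pseudo-Label Retrieval.** Wu et al. (2024) attach a label $y_\mu$ to each pattern and pad the query with a zero. One retrieval step fills the padded coordinate with
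$$\hat y(x)=\sum_\mu p_\mu(x)\,y_\mu.\tag{2.3}$$
This is the forecast we study.

## 3 Matched Sparse Hopfield Model

In this section the patterns are arbitrary fixed points. The labels are $y_\mu=f(\xi_\mu)+\varepsilon_\mu$, with $f\in\mathcal C(s,L)$ and independent $\varepsilon_\mu\sim N(0,\sigma^2)$. For any estimator $\tilde y$ of $f(x)$, set
$$R(\tilde y):=\sup_{f\in\mathcal C(s,L)}\mathbb E(\tilde y-f(x))^2,\qquad R^\star:=\inf_{\tilde y}R(\tilde y).$$
The infimum is over all estimators, including nonlinear ones designed for this particular memory and query.

### 3.1 Energy Function, Forecast Error and Fundamental Limits

**Definition 3.1 (Matched Model).** The model is *matched* to $(s,L,\sigma)$ if
$$\alpha=1+1/s,\qquad\beta=2s\,(L/\sigma)^{2/s}.$$

Neither parameter depends on the memory, its size, the query or the dimension.

**Theorem 3.1 (Energy and Minimax Risk).** For the matched model, every memory set and every query satisfy
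$$\frac{L^2(2\mathcal H(x))^s}{\sqrt{2e}}\le R^\star\le R(\hat y)\le3L^2(2\mathcal H(x))^s,\qquad R(\hat y)\le2^{1-s}\sqrt{2e}\;R^\star .$$

*Proof.* Appendix B.1. ∎

The last factor is below $4.67$, and below $2.34$ for sparsemax. Intuitively, the energy at a query measures how much the memory knows about it. Where the energy is high, no method can forecast well from these data.

### 3.2 Necessity of Matched Sparsity

Let $\psi:[0,1]\to\mathbb R$ be continuous, strictly convex, and continuously differentiable on $(0,1]$. Let $\hat y^\psi$ be the forecast (2.3) with the weights that minimize $\sum_\mu(p_\mu d_\mu^2+\psi(p_\mu))$ over $\Delta^M$. This family contains the dense model and every $\alpha$-EntMax model. Define
$$K_M(\psi):=\sup_{x,\xi_1,\dots,\xi_M}R(\hat y^\psi)/R^\star .$$

**Theorem 3.2 (Characterization).** We have $\sup_MK_M(\psi)<\infty$ if and only if $\psi'(0+)$ is finite and there are $c_1,c_2>0$ such that
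$$c_1p^{1/s}\le\psi'(p)-\psi'(0+)\le c_2p^{1/s}\qquad(0<p\le1).$$

*Proof.* Appendix B.2. ∎

A finite $\psi'(0+)$ is exactly what allows zero weights. So sparsity is necessary, and so is the Tsallis exponent. Tuning the temperature to the memory size does not repair a wrong exponent.

**Theorem 3.3 (Price of Mismatch).** Let $\alpha>1$ and $\theta:=s(\alpha-1)$. Write $K_M(\alpha,\beta)$ for the ratio of the corresponding model. Up to constants depending only on $s$ and $\alpha$,
$$\inf_{\beta>0}K_M(\alpha,\beta)\asymp M^\gamma,\qquad\gamma=\begin{cases}(1-\theta)/2,&\theta\le1,\\(\theta-1)/(\theta+1),&\theta\ge1.\end{cases}$$
For the dense model and $M\ge2$, we have $\inf_\beta K_M(1,\beta)\gtrsim(M/\log^sM)^{1/2}$.

*Proof.* Appendix B.3. ∎

For prediction, then, a model can be too sparse as well as too dense.

## 4 Memory-Enhanced Prediction of Time Series

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. The key $x_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable, the label $y_t$ is $\mathcal F_t$-measurable, and
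$$y_t=f(x_t)+\varepsilon_t,\qquad\mathbb E[e^{v\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2v^2/2}\quad(v\in\mathbb R).\tag{4.1}$$
At time $t\ge2$, the forecast $\hat y_t$ is (2.3) with query $x_t$ and memory $(x_i,y_i)_{i<t}$. Its retrieval radius is $h_t$. An external memory is an initial segment of the sequence.

Nothing else is assumed about the keys. The choice $x_t=(y_{t-1},\dots,y_{t-d})$ gives nonlinear autoregression, which may be nonstationary or explosive. The keys may even be chosen by an adversary who sees all past noise.

### 4.1 Rare Regimes

**Definition 4.1 (Regime).** A *regime* is a nonrandom, nonempty, bounded Borel set $U\subset\mathbb R^d$.

- Its *dimension* is any $D\ge1$ such that every subset of $U$ splits into at most $2^D$ sets of at most half its diameter. The value $D=4d$ always works.
- Let $N(U,r)$ be the least number of sets of diameter at most $r$ that cover $U$. The *rate* of $U$ is
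$$\rho_m(U):=\inf\Big\{L^2r^{2s}+\sigma^2\frac{N(U,r)}m\ :\ r>0,\ N(U,r)\le\lceil m/2\rceil\Big\}.$$
- A *return* is a time $t$ with $x_t\in U$, other than the first such time.
- $E_m(U)$ is the $m$-th largest value of $(\hat y_t-f(x_t))^2$ over all returns. Formally, it is the supremum, over sets of $m$ returns, of the smallest squared error in the set. It is zero if there are fewer than $m$ returns.

The quantity $\rho_m(U)$ is the classical bias–variance tradeoff for $m$ samples spread evenly over $U$.

**Theorem 4.1 (Optimal Forecasts in Every Regime).** There is a constant $C_s$, depending only on $s$, such that the following holds for the matched model. For every process (4.1) with $f\in\mathcal C(s,L)$, every regime $U$ of dimension $D$, every $m\ge1$ and every $u\ge0$,
$$\mathbb P\big(E_m(U)>C_s(D+u)\,\rho_m(U)\big)\le e^{-u}.$$

*Proof.* Appendix B.5. ∎

The model is not told $U$. The bound does not depend on when $U$ is visited, on the length of the series, or on what is stored outside $U$. A regime that appears only after a billion unrelated observations has the same guarantee as one that fills the whole memory.

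**Corollary 4.1.** Allow constants to depend on $s,L,\sigma,D$ and $\operatorname{diam}U$.

1. The $n$ largest squared errors at returns to $U$ have expected sum $O(n^{D/(2s+D)})$.
2. For each $\epsilon\in(0,1)$, with probability at least $0.99$, only $O(\epsilon^{-2-D/s})$ returns ever have error above $\epsilon$. Almost surely, only finitely many do.

*Proof.* For $r\le\operatorname{diam}U$ we have $N(U,r)\le(2\operatorname{diam}U/r)^D$. Hence $\rho_m(U)=O(m^{-2s/(2s+D)})$. Integrating the tail bound and summing over $m\le n$ gives the first claim. For the second, take $u=5$ and $m$ a large multiple of $\epsilon^{-2-D/s}$. Finiteness follows because $\mathbb P(E_m(U)>\epsilon^2)\to0$. ∎

The rate is optimal for every regime, up to the factor $C_sD$ and a constant factor in the index.

**Theorem 4.2 (Lower Bound).** Fix a regime $U$, an integer $m\ge1$, and any forecaster, which may know both. There are $f\in\mathcal C(s,L)$ and deterministic keys in $U$ such that, with independent $N(0,\sigma^2)$ noise, the errors of this forecaster satisfy
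$$\mathbb P\big(E_m(U)\ge\rho_{10m}(U)/64\big)\ge1/4.$$

*Proof.* Appendix B.6. ∎

**Theorem 4.3 (Dense Retrieval Misses Rare Events).** Let $L=\sigma=d=1$, with independent standard Gaussian noise. Run softmax retrieval with any deterministic schedule $\beta_t>0$. There are $f\in\mathcal C(s,1)$ and deterministic keys in $[0,2]$ such that, with probability at least $0.15$, we have $|\hat y_t-f(x_t)|\ge1/2$ for infinitely many $t$.

*Proof.* Appendix B.7. ∎

Intuitively, a small $\beta_t$ lets frequent patterns swamp a rare one, while a large $\beta_t$ prevents averaging among the rare ones.

### 4.2 Learnable Sparsity

Once $\alpha=1+1/s$, any fixed $\beta$ is matched to some $L'\ge L$ and $\sigma'\ge\sigma$. A wrong temperature therefore costs only a constant factor in Theorem 4.1. The parameter that must be learned is $\alpha$.

**Corollary 4.2 (Learning $\alpha$).** Suppose that $|f|\le B$ and that the keys stay in a regime of dimension $D$ and diameter at most $1$. Let $T\ge2$ and $J=\lceil\log T\rceil$. Run the $J$ models $(\alpha_j,\beta_j)=(1+J/j,\,2j/J)$ for $1\le j\le J$, and clip their forecasts to $[-B,B]$. Average them with weights proportional to $\exp(-\text{past squared loss}/(4\sigma^2))$. For every $s\in(0,1]$, $L>0$ and $f\in\mathcal C(s,L)$, the average $\bar y_t$ satisfies
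$$\sum_{t=2}^T\mathbb E(\bar y_t-f(x_t))^2\le C\,T^{D/(2s+D)},\qquad C=C(s,L,\sigma,B,D).$$

*Proof.* Appendix B.8. ∎

### 4.3 Smooth Dynamics and $1<\alpha<2$

An average of labels cannot extrapolate a slope, so smoother dynamics need a richer readout. The retrieval weights stay matched.

Let $s>1$ and choose units in which $L=\sigma=1$. Let $\phi(z)\in\mathbb R^q$ list the monomials of degree less than $s$. Assume that for each $x\in U$ there is $c_x\in\mathbb R^q$ with
$$\|c_x\|\le B,\qquad|f(z)-\langle c_x,\phi(z)\rangle|\le\|z-x\|^s\quad(z\in U).\tag{4.2}$$
This is the usual Taylor condition for Hölder smoothness $s$. With the weights $p_i$ of the matched model, forecast
$$\hat y_t=\langle\hat c_t,\phi(x_t)\rangle,\qquad\hat c_t=\arg\min_c\ \sum_{i<t}p_i\big(y_i-\langle c,\phi(x_i)\rangle\big)^2+h_t^{2s}\|c\|^2 .$$

**Theorem 4.4 (Higher Smoothness).** Suppose that (4.1) and (4.2) hold and that all keys lie in a regime $U$ of dimension $D$. For $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
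$$\sum_{t=2}^T(\hat y_t-f(x_t))^2\le C\,T^{D/(2s+D)}\log T\,\log(T/\delta),\qquad C=C(s,d,B,U,D).$$

*Proof.* Appendix B.9. ∎

The exponent is optimal already for independent uniform keys in a cube (Stone, 1982). In particular, the widely used $1.5$-EntMax is matched to dynamics with a Lipschitz gradient.

## 5 Conclusion

The sparsity of a Hopfield model encodes an assumption about smoothness, $s=1/(\alpha-1)$. When that assumption is right and $s\le1$, one retrieval step at a fixed temperature is optimal for every memory set and every regime, and the energy measures the forecast risk. This justifies, for a single retrieval layer, the three expectations described in Section 1.

# Supplementary Material

## A Related Works and Limitations

**Sparse Hopfield Models and Attention.** Hu et al. (2023), Wu et al. (2024) and Santos et al. (2024) study the capacity and pattern recovery of sparse Hopfield models. Vasylenko et al. (2025) show that EntMax avoids the dispersion of softmax in long contexts.

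The closest work on attention is Santos et al. (2026). They identify $\alpha$-EntMax with kernel regression whose bandwidth is set by normalization, which is formula (2.2), and they evaluate it experimentally. We determine when that bandwidth is statistically optimal. Minimax results for in-context regression, such as Kim et al. (2024), use independent samples and networks chosen for the sample size.

**Optimal Local Averaging.** Estimators that are near-minimax for each fixed design are classical (Sacks and Ylvisaker, 1978; Donoho, 1994). Anava and Levy (2016) compute sparse optimal weights for each query by minimizing a bias–variance bound. We do not claim the existence of such estimators as new. Section 3 shows that an existing Hopfield layer is one of them, that its energy gives the risk, and that only regularizers of the matched Tsallis type share this property.

**Dependent Data.** Kulkarni and Posner (1995) and Kpotufe and Orabona (2013) bound errors averaged over a whole input sequence. Kulkarni et al. (2002) show that data-dependent neighborhoods give consistency for arbitrary bounded input processes. This anticipates the qualitative contrast between Theorems 4.1 and 4.3.

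Delattre and Gaïffas (2011) allow martingale noise as in (4.1). They adapt to unknown $s\le1$ at one fixed point, with a random rate that contains a logarithm, and they use mixing to make the rate deterministic. Counting errors of every size over an infinite horizon follows the uniform-PAC criterion of Dann et al. (2017).

We know of no earlier guarantee, for any forecaster, that is rate-optimal in every regime when the queries depend on past noise.

### A.1 Limitations

The results are theoretical and concern one retrieval layer with a fixed key representation. They do not cover the training of a deep network. The regression function must stay the same over time. The factor $D$ in Theorem 4.1 is not matched by Theorem 4.2. Corollary 4.2 and Theorem 4.4 bound the error over the whole series, rather than in each regime, and the latter loses logarithmic factors. Theorem 3.2 concerns separable regularizers, and Theorem 4.3 concerns temperatures that do not depend on the data.

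## B Proofs of Main Text

Divide the labels by $\sigma$ and multiply the keys by $(L/\sigma)^{1/s}$. This reduces every statement to the case $L=\sigma=1$, which we assume except in B.8. The matched weights become
$$p_\mu=[h^2-d_\mu^2]_+^s.\tag{B.1}$$

### B.1 Theorem 3.1

> The proof shows that the normalization $\sum_\mu p_\mu=1$ is the condition needed in Le Cam's two-point method.

**Lemma B.1.** If $g\in\mathcal C(s,1)$ and $\nu^2:=\sum_\mu g(\xi_\mu)^2\le1$, then $R^\star\ge g(x)^2/\sqrt{2e}$.

*Proof.* Take $f=Sg$ with a uniform random sign $S$. The data are equivalent to $W=\nu S+Z$ with $Z\sim N(0,1)$. The posterior variance of $S$ is $\operatorname{sech}^2(\nu W)$. The law of $W$ has density $e^{-\nu^2/2}\cosh(\nu w)$ with respect to that of $Z$. Since $\cosh a\le e^{a^2/2}$, the Bayes risk is
$$g(x)^2e^{-\nu^2/2}\,\mathbb E\operatorname{sech}(\nu Z)\ge g(x)^2e^{-\nu^2/2}(1+\nu^2)^{-1/2}\ge g(x)^2/\sqrt{2e}.\qquad∎$$

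*Proof of Theorem 3.1.* By Jensen's inequality, the squared bias of $\hat y$ is at most $\sum_\mu p_\mu d_\mu^{2s}$. By (B.1), its variance is $\sum_\mu p_\mu[h^2-d_\mu^2]_+^s$. Concavity of $a\mapsto a^s$ gives
$$R(\hat y)\le\sum_{\mu:\,d_\mu<h}p_\mu\big(d_\mu^{2s}+(h^2-d_\mu^2)^s\big)\le2^{1-s}h^{2s}.$$

The function $g(z)=[h^s-\|z-x\|^s]_+$ lies in $\mathcal C(s,1)$. Subadditivity of $a\mapsto a^{s/2}$ gives $g(\xi_\mu)^2\le[h^2-d_\mu^2]_+^s=p_\mu$. So Lemma B.1 applies, and $R^\star\ge h^{2s}/\sqrt{2e}$. This proves the bound on the ratio.

Finally, (2.1) and (B.1) give
$$2\mathcal H(x)=\sum_\mu p_\mu\Big(d_\mu^2+\frac{h^2-d_\mu^2}\alpha\Big)\in[h^2/\alpha,\,h^2].$$
The weighted arithmetic–geometric mean inequality gives $2^{1-s}\alpha^s\le2(1-s)+s\alpha=3-s$. The energy bounds follow. ∎

### B.2 Theorem 3.2

**A test memory.** For integers $n>k\ge1$, put $k$ patterns at $x$ and $n$ patterns at distance $r$ from $x$, where
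$$r^2=\psi'\big(\tfrac1{2k}\big)-\psi'\big(\tfrac1{2n}\big).$$
The weights $1/(2k)$ and $1/(2n)$ satisfy the first-order conditions, so they are the retrieval weights.

The function $f(z)=\|z-x\|^s$ gives $R(\hat y^\psi)\ge(r^{2s}+1/k)/4$. Averaging either group alone gives $R^\star\le\min(1/k,\ r^{2s}+1/n)$. With $\zeta:=kr^{2s}$, we obtain
$$K_{k+n}(\psi)\ge\frac14\max\Big(\zeta,\ \frac1{\zeta+k/n}\Big).\tag{B.2}$$

**Necessity.** Suppose that $K_M(\psi)\le K$ for all $M$, and let $n\to\infty$ in (B.2). Since $\zeta\le4K$, the limit $\psi'(0+)$ is finite. Writing $\chi=\psi'-\psi'(0+)$, we get
$$\frac1{4K}\le k\,\chi\big(\tfrac1{2k}\big)^s\le4K\qquad(k\ge1).$$
As $\chi$ is increasing and $\chi(1)<\infty$, this gives $\chi(p)\asymp p^{1/s}$ on $(0,1]$.

**Sufficiency.** The optimality conditions give $h>0$ with $\chi(p_\mu)=[h^2-d_\mu^2]_+$ for all $\mu$. Hence
$$c_2^{-s}[h^2-d_\mu^2]_+^s\le p_\mu\le c_1^{-s}[h^2-d_\mu^2]_+^s.$$
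The squared bias is at most $h^{2s}$, and the variance is at most $\max_\mu p_\mu\le c_1^{-s}h^{2s}$. Apply Lemma B.1 to $\min(1,c_2^{-s/2})\,[h^s-\|z-x\|^s]_+$. It gives $R^\star\gtrsim h^{2s}$, so the ratio is bounded. ∎

### B.3 Theorem 3.3

Here $\psi(p)=p^\alpha/(\lambda\alpha)$. Put $b=\lambda^{-s}$, which ranges over $(0,\infty)$ as $\beta$ does.

**Lower bound.** Since $K_M\ge1$, we may assume that $M$ is large. Use the test memory with $k\le M/3$ and $n=M-k$. Then $n\ge2k$, so $\zeta\asymp bk^{1-\theta}$, and (B.2) gives
$$K_M\gtrsim\max\Big(bk^{1-\theta},\ \frac1{bk^{1-\theta}+k/M}\Big).$$

- Let $\theta\le1$, so that $1-\theta=2\gamma$. Take $k=\lfloor M/3\rfloor$ if $b\ge M^{-\gamma}$, and $k=1$ otherwise.
- Let $\theta>1$, so that $(1-\gamma)(\theta-1)=2\gamma$. Take $k=1$ if $b\ge M^\gamma$, and $k=\lceil M^{1-\gamma}\rceil$ otherwise.

In all four cases $K_M\gtrsim M^\gamma$.

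For softmax, $\psi(p)=(2/\beta)p\log p$, and $\zeta=bk\log^s(n/k)$ with $b=(2/\beta)^s$. The choices $k=\lfloor M/3\rfloor$ and $k=1$ give
$$K_M\gtrsim\max\Big(bM,\ \frac1{b\log^sM+1/M}\Big)\gtrsim(M/\log^sM)^{1/2}.$$

**Upper bound.** Fix a memory and a query. Put $a=1/(\alpha-1)$ and $v=(\lambda h^2)^a$. Then $v\ge\max_\mu p_\mu\ge1/M$ and $h^{2s}=bv^\theta$. Therefore
$$R(\hat y)\le bv^\theta+\min(v,1).$$

Let $n_0$ count the patterns with $d_\mu^2\le h^2/2$. Each has weight at least $2^{-a}v$, so $n_0\le2^a/v$. Apply Lemma B.1 to $[\delta-\|z-x\|^s]_+$ with $\delta^2=\min((h^2/2)^s,1/n_0)$, and also to the constant function $M^{-1/2}$. This gives
$$R^\star\gtrsim\max\big(\min(bv^\theta,1/n_0),\ 1/M\big).$$
If $v>2^a$, then $n_0=0$ and $R(\hat y)/R^\star\lesssim1+1/b$. If $1/M\le v\le2^a$, then
$$R(\hat y)/R^\star\lesssim bv^{\theta-1}+\min(v^{1-\theta}/b,\ vM).$$

For $\theta\le1$, take $b=M^{-\gamma}$. Then $1/b$, $bv^{\theta-1}$ and $v^{1-\theta}/b$ are all $O(M^\gamma)$.

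For $\theta>1$, take $b=M^\gamma$. Then $1/b\le1$ and $bv^{\theta-1}=O(M^\gamma)$. If $v\le M^{\gamma-1}$, then $vM\le M^\gamma$. Otherwise $v^{1-\theta}/b\le M^\gamma$. ∎

### B.4 Auxiliary Lemmas for Time Series

The lemmas in this subsection hold for every $s>0$. The first says that a large retrieval radius cannot recur often in one place.

**Lemma B.2 (Counting).** Suppose that $x_t\in A$, $\operatorname{diam}A\le\eta/2$ and $h_t>\eta$. Then every earlier key in $A$ has weight at least $(3\eta^2/4)^s$ at time $t$. In particular, there are at most $(4/3)^s\eta^{-2s}$ such keys.

*Proof.* Use (B.1) and the fact that the weights sum to one. ∎

**Lemma B.3** (Abbasi-Yadkori et al., 2011, Theorem 1)**.** Let $a_i\in\mathbb R^q$ be $\mathcal F_{i-1}$-measurable, let $\kappa>0$, and put $V_t=\kappa I+\sum_{i<t}a_ia_i^{\mathsf T}$. Under (4.1) with $\sigma=1$, with probability at least $1-\delta$, all $t$ satisfy
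$$\Big\|\sum_{i<t}\varepsilon_ia_i\Big\|^2_{V_t^{-1}}\le2\log(1/\delta)+\log\det(V_t/\kappa).$$

This lemma does not apply to the retrieval weights directly, because $x_t$ and $h_t$ depend on the noise being averaged. We need a bound that is uniform over queries and radii.

We use chaining with brackets, a standard tool (van de Geer, 1995). It is essential to approximate the weights from below. Arbitrarily many keys may lie just outside the retrieval radius, but an approximation from below still has total weight at most one.

**Lemma B.4 (Uniform Noise Bound).** Let $A$ be a nonrandom subset of a regime of dimension $D$, with $\operatorname{diam}A\le\eta$. Let $\phi:\mathbb R^d\to\mathbb R^q$ be a fixed measurable map with $\|\phi(x_i)\|\le F$ for all $i$. Let $\kappa>0$ and $u\ge0$.

With probability at least $1-e^{-u}$, the following holds simultaneously for all $t$, all $x\in A$ and all $h\in(0,\eta]$. If $w(z)=[h^2-\|z-x\|^2]_+^s$ satisfies $\sum_{i<t}w(x_i)\le1$, then
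$$\Big\|\sum_{i<t}w(x_i)\varepsilon_i\phi(x_i)\Big\|_{G^{-1}}^2\le C_s\,\eta^{2s}\big(u+D+q\log(1+F^2/\kappa)\big),$$
where $G=\kappa I+\sum_{i<t}w(x_i)\phi(x_i)\phi(x_i)^{\mathsf T}$.

*Proof.* Fix nested partitions of $A$. The $j$-th has at most $2^{jD}$ cells, each of diameter at most $2^{-j}\eta$.

Given $(x,h)$, let $A_j$ be the cell of the $j$-th partition that contains $x$. Let $r_j$ be the largest multiple of $2^{-j}\eta$ strictly below $h$. Define
$$w_j(z)=\Big[r_j^2-\sup_{x'\in A_j}\|z-x'\|^2\Big]_+^s.$$
Then $0=w_0\le w_1\le\dots\le w$.

Wherever $w(z)>0$ we have $\|z-x\|<\eta$. At such $z$, the expressions inside the brackets of $w$ and $w_j$ differ by at most $5\cdot2^{-j}\eta^2$. Hence
$$0\le w-w_j\le b_j:=5\max(s,1)\,\eta^{2s}\,2^{-j\min(s,1)}.$$
So $w=\sum_{j\ge0}v_j$, where $v_j=w_{j+1}-w_j$ satisfies $0\le v_j\le\min(w,b_j)$.

The pair $(A_{j+1},r_{j+1})$ determines $(A_j,r_j)$, and hence $v_j$. Thus $v_j$ belongs to a nonrandom family of at most $2^{(j+1)(D+1)}$ functions.

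For each $j$ and each function $v$ in this family, apply Lemma B.3 with $a_i=v(x_i)\phi(x_i)$, regularizer $b_j\kappa$, and $\delta=e^{-u}2^{-(j+1)(D+2)}$. The failure probabilities sum to at most $e^{-u}$.

Suppose that no failure occurs, and take $(t,x,h)$ as in the statement. Since $v_j^2\le b_jw$, the matrix in Lemma B.3 satisfies
$$V_t\preceq b_jG\preceq b_j(\kappa+F^2)I.$$
It follows that
$$\Big\|\sum_{i<t}v_j(x_i)\varepsilon_i\phi(x_i)\Big\|^2_{G^{-1}}\le b_j\Big(2u+2(j+1)(D+2)+q\log(1+F^2/\kappa)\Big).$$
Take square roots and sum over $j$. The series converges because $b_j$ decays geometrically, and this gives the claim. ∎

### B.5 Theorem 4.1

> The proof has three steps. Step 1 discards the returns with a large radius. Step 2 discards those that fall in a cell with atypical noise. Step 3 checks that fewer than $m$ returns were discarded and that the others have small error.

Choose $r$ such that $k:=N(U,r)\le\lceil m/2\rceil$ and
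$$\rho:=r^{2s}+k/m\le2\rho_m(U).$$
Define $\eta_0$ by $\eta_0^{2s}=8\rho$, and put $\eta_j=2^{-j}\eta_0$. Then $r\le\eta_0/2$ and $k\eta_0^{-2s}\le m/8$. Partition $U$ into $k$ cells of diameter at most $r$.

**Step 1.** At most $k-1<m/2$ returns are first visits to their cell. By Lemma B.2, each cell has at most $2\eta_0^{-2s}$ further visits with $h_t>\eta_0$. Over all cells, these further visits number at most $m/4$. So fewer than $3m/4$ returns have $h_t>\eta_0$.

**Step 2.** Say that a return has *level* $j\ge0$ if $\eta_j/2<h_t\le\eta_j$. For each $j$, refine the partition into at most $k2^{(j+1)D}$ cells of diameter at most $\eta_j/4$. Call these the level-$j$ cells.

By Lemma B.2 with $\eta=\eta_j/2$, each level-$j$ cell receives at most
$$n_j:=1+6\cdot4^j\eta_0^{-2s}$$
returns of level $j$, over all time. Note that $kn_j\le2\cdot4^jm$.

Apply Lemma B.4 to each level-$j$ cell, with
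$$\eta=\eta_j,\qquad q=1,\qquad\phi\equiv1,\qquad\kappa=1,\qquad u_j=u+(j+1)(D+3).$$
Call the cell *bad* if the event of that lemma fails. Let $X$ be the sum of $n_j$ over all $j$ and all bad level-$j$ cells. Then $X$ bounds the number of returns that lie in a bad cell of their own level, however the keys are chosen. Moreover,
$$\mathbb EX\le\sum_{j\ge0}2^{(j+1)D}\cdot2\cdot4^jm\,e^{-u_j}\le me^{-u}\,\frac{2e^{-3}}{1-4e^{-3}}\le\frac m4e^{-u}.$$
By Markov's inequality, $X<m/4$ with probability at least $1-e^{-u}$.

**Step 3.** On this event, Steps 1 and 2 together discard fewer than $m$ returns. Let $t$ be any other return, and let $j$ be its level. Write
$$\hat y_t-f(x_t)=\sum_{i<t}p_i\big(f(x_i)-f(x_t)\big)+\sum_{i<t}p_i\varepsilon_i .$$
The first sum has absolute value at most $h_t^s\le\eta_0^s$. For the second, use Lemma B.4 with $x=x_t$ and $h=h_t$, so that $G=2$. It gives
$$\Big(\sum_{i<t}p_i\varepsilon_i\Big)^2\le2C_s\,4^{-js}\eta_0^{2s}\,(u_j+D+\log2)\le C_s'\,\eta_0^{2s}(u+D),$$
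because $(j+1)4^{-js}$ is bounded in $j$. Since $\eta_0^{2s}\le16\rho_m(U)$, the theorem follows. ∎

The proof uses the Hölder condition only between keys. Its constant is bounded when $s$ ranges over a compact subset of $(0,1]$.

### B.6 Theorem 4.2

Put $\rho=\rho_{10m}(U)$ and $\delta=\sqrt\rho/8$. Define $r$ by $r^{2s}=\rho/4$, and let $N=N(U,r)$.

Take a maximal subset of $U$ with pairwise distances above $r/2$. The closed balls of radius $r/2$ around its points cover $U$, so it has at least $N$ points. Keep $N$ of them, and give them independent values $\pm\delta$ with uniform signs. Since $2\delta\le(r/2)^s$, McShane's extension theorem extends these values to a function $f\in\mathcal C(s,1)$.

Let the keys cycle through the $N$ points, and consider the times $2\le t\le5m+1$.

- If $N>5m$, the current point has not been visited before.
- If $N\le5m$, the definition of $\rho$ gives $\rho\le\rho/4+N/(10m)$. So the current point has been visited at most $5m/N\le2/(3\rho)$ times.

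Only the labels at the current point carry information about its sign. After $n$ such labels, any guess of the sign is wrong with probability at least $\Phi(-\delta\sqrt n)$. In both cases $n\delta^2\le1/96$. Hence at each of these $5m$ times, the forecast errs by at least $\delta$ with probability above $0.4$.

The fraction of these times with such an error lies in $[0,1]$ and has mean above $0.4$. It is therefore at least $1/5$ with probability at least $1/4$. On that event, $E_m(U)\ge\delta^2=\rho/64$. This holds on average over the signs, so it holds for some fixed choice of them. ∎

### B.7 Theorem 4.3

Let $f(x)=\min(1,|x|^s)$ and $a_j=1+2^{-j}$. All keys equal $0$, except that $x_{t_j}=a_j$ at times $t_1<t_2<\cdots$ chosen inductively.

For $j\ge2$, we claim that $t_j$ can be chosen so that $a_1,\dots,a_{j-2}$ have total weight at most $1/2$ at time $t_j$. There are two cases.

- If $\beta_t$ has a bounded subsequence, then the weight in question is at most $je^{2\beta_t}/(t-j)$, which tends to zero along that subsequence.
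- Otherwise $\beta_t\to\infty$. Since $a_{j-1}$ is strictly closer to $a_j$ than the earlier $a_i$ are, their total weight again tends to zero.

At time $t_j$, let $P$ be the total weight of the zero keys, and let $Q$ be the weight of $a_{j-1}$. Then $P+Q\ge1/2$. The forecast error is Gaussian with mean $-P$ and standard deviation at least $Q$. So it is at most $-1/2$ with probability at least $\Phi(-1)>0.15$. By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $0.15$. ∎

### B.8 Corollary 4.2

We use the standard analysis of exponential weights (see Juditsky et al., 2008). Let $\Delta_{j,t}$ be the clipped forecast of model $j$ minus $f(x_t)$, so that $|\Delta_{j,t}|\le2B$. Let $\pi_{j,t}$ be the weight of this model. Its excess loss is $\ell_{j,t}=\Delta_{j,t}^2-2\Delta_{j,t}\varepsilon_t$. By (4.1),
$$\mathbb E\big[e^{-\ell_{j,t}/(4\sigma^2)}\mid\mathcal F_{t-1}\big]\le e^{-\Delta_{j,t}^2/(8\sigma^2)}\le1-\frac{\Delta_{j,t}^2}{8\sigma^2+4B^2}.$$

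Put $Z_t=-\log\sum_j\pi_{j,t}e^{-\ell_{j,t}/(4\sigma^2)}$. The inequality $-\log a\ge1-a$ and Jensen's inequality give
$$\mathbb EZ_t\ge\frac{\mathbb E(\bar y_t-f(x_t))^2}{8\sigma^2+4B^2}.$$
The sum of the $Z_t$ telescopes, and for every $j$ it is at most $\log J+\sum_t\ell_{j,t}/(4\sigma^2)$. Therefore
$$\sum_t\mathbb E(\bar y_t-f(x_t))^2\le(8\sigma^2+4B^2)\Big(\log J+\frac1{4\sigma^2}\sum_t\mathbb E\Delta_{j,t}^2\Big).$$

We may assume that $J\ge2/s$, since bounded $T$ is absorbed into the constant. Choose $s'=j/J\in[s-1/J,\,s]$. On a set of diameter at most $1$, the function $f$ is $s'$-Hölder with constant $L$. Model $j$ is matched to $(s',\max(L,\sigma),\max(L,\sigma))$, and clipping only reduces its errors. Corollary 4.1 then gives
$$\sum_t\mathbb E\Delta_{j,t}^2\le CT^{D/(2s'+D)}\le Ce^2\,T^{D/(2s+D)},$$
with $C$ uniform over $s'\in[s/2,s]$. The term $\log J$ is of smaller order. ∎

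### B.9 Theorem 4.4

Constants may depend on $s,d,B,U$ and $D$. Write $\phi_i=\phi(x_i)$ and $F=\sup_U\|\phi\|$.

**Error decomposition.** Put
$$G_t=h_t^{2s}I+\sum_{i<t}p_i\phi_i\phi_i^{\mathsf T},\qquad W_t=\sum_{i<t}p_i\varepsilon_i\phi_i,\qquad e_i=f(x_i)-\langle c_{x_t},\phi_i\rangle.$$
The normal equations give
$$\hat c_t-c_{x_t}=G_t^{-1}\Big(W_t+\sum_{i<t}p_ie_i\phi_i-h_t^{2s}c_{x_t}\Big).$$
By Cauchy–Schwarz and (4.2),
$$\Big\|\sum_{i<t}p_ie_i\phi_i\Big\|_{G_t^{-1}}^2\le\sum_{i<t}p_ie_i^2\le h_t^{2s},\qquad\|h_t^{2s}c_{x_t}\|_{G_t^{-1}}^2\le B^2h_t^{2s}.$$
Since $f(x_t)=\langle c_{x_t},\phi_t\rangle$, we obtain
$$(\hat y_t-f(x_t))^2\le3\|\phi_t\|_{G_t^{-1}}^2\Big(\|W_t\|^2_{G_t^{-1}}+(1+B^2)h_t^{2s}\Big).\tag{B.3}$$

**Noise.** For $2\le t\le T$, the largest weight lies in $[1/T,1]$. Hence $h_t^{2s}\ge1/T$ and $h_t^2\le1+(\operatorname{diam}U)^2$.

For each $\eta\in2^{\mathbb Z}$, cut $U$ into cells by a grid of cubes of diameter $\eta/4$. Assign time $t$ to the pair $(\eta,A)$ with $\eta/2<h_t\le\eta$ and $x_t\in A$. For each $\eta$ that can occur, there are at most $C\eta^{-D}$ cells. So there are at most $CT^{D/(2s)}$ possible pairs.

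Apply Lemma B.4 to each pair with $\kappa=(\eta/2)^{2s}$. This is below $h_t^{2s}$ at every time assigned to the pair. By a union bound, with probability at least $1-\delta$, all $2\le t\le T$ satisfy
$$\|W_t\|_{G_t^{-1}}^2\le C\eta^{2s}\log(T/\delta).$$

**Cost of one pair.** For $t$ assigned to $(\eta,A)$, let $V_t=I+\sum\phi_i\phi_i^{\mathsf T}$, where the sum is over the earlier times assigned to the same pair. Lemma B.2 gives $G_t\succeq(3\eta^2/16)^sV_t$. So (B.3) becomes
$$(\hat y_t-f(x_t))^2\le C\log(T/\delta)\,\|\phi_t\|^2_{V_t^{-1}}.$$
We have $\|\phi_t\|_{V_t^{-1}}^2\le(1+F^2)\log(1+\|\phi_t\|_{V_t^{-1}}^2)$. Over the times assigned to the pair, these logarithms telescope to a log-determinant, which is at most $q\log(1+TF^2)$. Each pair therefore contributes at most $C\log T\log(T/\delta)$.

**Number of pairs used.** If $(\eta,A)$ is used, then at least $\eta^{-2s}$ keys lie within distance $\eta$ of $A$, because each weight is at most $\eta^{2s}$. Each key is within distance $\eta$ of at most $C$ cubes of this grid. So at most $CT\eta^{2s}$ cells are used at scale $\eta$. The total number of pairs used is at most
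$$C\sum_{\eta\in2^{\mathbb Z}}\min(\eta^{-D},\,T\eta^{2s})\le CT^{D/(2s+D)}.$$
Multiplying by the cost of one pair proves the theorem. ∎
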